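\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\ang}[1]{\langle#1\rangle}
\newcommand{\M}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\cyc}{{\bigtriangleup}}
\newcommand{\tp}{{\intercal}}
\newcommand{\mmt}{\mathcal{T}^{\langle 3,3,3\rangle}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\title{Ruling Out Low-rank Symmetric Decompositions of\\ $3\times3$ Matrix Multiplication over $\F_2$ by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
J.~Yang showed with a SAT solver that the $3\times3$ matrix multiplication tensor over $\F_2$ has no decomposition of rank $\le21$ that is symmetric under the cyclic shift together with either transposition or conjugation by a transvection.
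We prove this theorem without a computer, using linear algebra over $\F_2$ and no earlier lower bound on tensor rank.
\end{abstract}

\section{Introduction}
A bilinear algorithm that multiplies $3\times3$ matrices with $R$ products is a \emph{rank-$R$ decomposition} of the tensor $\mmt$. This is a list of $R$ matrix triplets $(A_r,B_r,C_r)$, called its \emph{terms}, such that
\begin{equation}\label{dec}
\tr(XYZ)=\sum_{r=1}^R A_r(X)\,B_r(Y)\,C_r(Z)\qquad\text{for all }X,Y,Z,
\end{equation}
where $A(X)=\sum_{i,j}A_{ij}X_{ij}$.
Used recursively, such an algorithm improves on Strassen's \cite{strassen} exactly when $R\le21$.
We study the symmetric decompositions in this range over $\F_2$.

\subsection{Related work}
Over every field the rank of $\mmt$ is at least 19 \cite{blaser} and at most 23 \cite{laderman}.
Over $\F_2$ the lower bound was raised in 2026 to 20 \cite{wang20}, 21 \cite{wang21,structural}, 22 \cite{rr} and 23 \cite{tomar}.
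The last two results need no symmetry, so they are stronger than the theorem below.
Both rest on large computations; the formal proof of the bound 22 has about a million lines.

Ballard, Ikenmeyer, Landsberg and Ryder \cite{ballard} constructed symmetric decompositions of rank 23.
In the other direction, Burichenko \cite{burichenko} analyzed orbits to exclude short decompositions with the much larger symmetry group $S_4\times S_3$.

\subsection{Symmetries}
Each of the following maps, applied to all terms, turns a decomposition into a decomposition \cite{degroote}:
\begin{itemize}
\item $\cyc(A,B,C)=(B,C,A)$;
\item $\tp(A,B,C)=(C^\top,B^\top,A^\top)$;
\item $\phi_{F,F,F}(A,B,C)=(FAF^{-1},FBF^{-1},FCF^{-1})$, for invertible $F$.
\end{itemize}
A decomposition is \emph{symmetric} under a group of such maps if the group permutes its terms.

\subsection{Previous Work}
Theorem~\ref{main} is due to J.~Yang \cite{yang}, who encoded each possible list of orbit sizes as a SAT instance.
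The solver ran for about 329{,}000 seconds on part (b) and 17{,}000 seconds on part (c).
We know of no earlier proof of either part that avoids a computer.

Several of our tools are borrowed.
Section~\ref{sec:cyc} combines the substitution method \cite{pan} with the $27\times27$ flattening of \cite{structural}.
The quadratic form in Lemma~\ref{eight} is a characteristic 2 version of Strassen's equations \cite{strassen83,lo}; see \cite{abowan} for the analogous problem for skew-symmetric forms in characteristic 0.
Equality cases of matrix rank inequalities, which drive Lemma~\ref{six}, are also exploited in \cite{structural,tomar}.
The alternating part of a cyclically symmetric tensor, used in Section~\ref{sec:sand}, is a standard object in this subject (cf.\ \cite{ballard}).

\subsection{Results}
\begin{theorem}\label{main}
Let $F=\left[\begin{smallmatrix}1&1&0\\0&1&0\\0&0&1\end{smallmatrix}\right]$. Over $\F_2$, the tensor $\mmt$ has
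\begin{enumerate}[(a)]
\item no $\ang{\cyc}$-symmetric decomposition of rank $\le15$;
\item no $\ang{\cyc,\tp}$-symmetric decomposition of rank $\le21$;
\item no $\ang{\cyc,\phi_{F,F,F}}$-symmetric decomposition of rank $\le21$.
\end{enumerate}
\end{theorem}

Part (a) also follows from \cite{blaser}; we include a short proof for completeness.
In (b) and (c) the group contains an involution, and we evaluate \eqref{dec} on matrices that it fixes.
Two terms exchanged by the involution then merge into one, which halves the problem.

In (b) the merged terms are alternating forms of rank 2. We show that there are at least eight of them, that exactly eight require at least six fixed terms, and that there are always at least four fixed terms. Both $2\cdot8+6$ and $2\cdot9+4$ exceed 21.

In (c) there are at most three orbits of size 6. They satisfy one relation among decomposable bivectors in dimension 5, and this relation nearly determines them.

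\section{Notation}
All vector spaces are over $\F_2$, and $\ang{\cdots}$ also denotes a linear span.
\begin{itemize}
\item $E=\F_2^3$ has the usual dot and cross products. $V$ is the space of $3\times3$ matrices, with units $e_{ij}$. We identify $V$ with its dual through $A\cdot X=A(X)$.
\item Juxtaposition of vectors, or of linear forms, is the tensor product. Thus for $a,b\in E$ we write $ab$ for the matrix $ab^\top$, and $aE=\{ab:b\in E\}$.
\item A symmetric bilinear form $\beta$ on $V$ is also a linear map, via $\beta(Z,Z')=Z'\cdot\beta Z$.
\item $A\wedge B=A\otimes B+B\otimes A$. A nonzero form of this kind is a \emph{plane}. Over $\F_2$ it is determined by its image $\ang{A,B}$, with which we identify it.
\end{itemize}
Deleting terms with a zero factor and cancelling pairs of equal terms preserves symmetry.
We may therefore treat a symmetric decomposition as a disjoint union of orbits.

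\section{Proof of the Theorem}

\subsection{Cyclic symmetry}\label{sec:cyc}
Part (a) needs no symmetry.
Suppose $R\le15$, write \eqref{dec} as $XY=\sum A_r(X)B_r(Y)C_r^\top$, and fix an index $r$.
For $Y\ne0$ the map $X\mapsto XY$ has rank $\ge3$, so the second factors of the terms other than the $r$th have no common nonzero root.
Choose six of them that are independent on the matrices with zero first column.
Their common kernel $V_1$ contains matrices with every possible first column.

At most nine terms survive for $Y\in V_1$, and $XV_1\neq0$ for $X\ne0$.
So there are exactly nine, and their first factors form a basis.
For the dual basis vector $X$ belonging to $A_r$, we get $XY=B_r(Y)C_r^\top$ on $V_1$.
First columns show that $X$ has rank one, and hence so does $C_r$.

Now arrange the coefficients of $X_{ab}Y_{cd}Z_{ef}$ in \eqref{dec} into a matrix with rows $(a,b,e)$ and columns $(c,d,f)$.
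The left side gives a $27\times27$ permutation matrix, while every term gives a matrix of rank one. This contradicts $R\le15$. \qed

\subsection{Cyclic + transpose symmetry}\label{sec:tp}
Suppose that a $\ang{\cyc,\tp}$-symmetric decomposition has rank $\le21$.

\begin{definition}
The group contains the involution $(A,B,C)\mapsto(A^\top,C^\top,B^\top)$.
Let $(A_i,B_i,C_i)$, $i\le n$, represent the pairs of terms that it exchanges, and put $\beta_i=B_i\wedge C_i^\top$.
Let $(S_j,H_j,H_j^\top)$, $j\le k$, be the terms that it fixes, and let $s_j\in E$ be the diagonal of the symmetric matrix $S_j$.
The rank is $2n+k$.
The \emph{support} of $v\in E$ is $\{j:s_j\cdot v=1\}$, and its size is the \emph{weight} of $v$.
\end{definition}

Let $L_Y(Z,Z')=\tr(YZZ'^\top)$, so that $L_YZ=YZ$. For symmetric $Y$, equation \eqref{dec} becomes
\begin{equation}\label{sym}
L_Y=\sum_{i\le n}A_i(Y)\,\beta_i+\sum_{j\le k}S_j(Y)\,H_j\otimes H_j.
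\end{equation}

First let $Y$ be the alternating matrix of $z\mapsto x\times z$, and write $\Omega_x$ for $L_Y$.
For $x\ne0$ it has rank 6 and image $x^\perp\otimes E$. Since $S_j(Y)=0$, there are $\lambda_i\in E$ with
\begin{equation}\label{alt}
\Omega_x=\sum_{i\le n}(\lambda_i\cdot x)\,\beta_i .
\end{equation}

Next let $Y=vv$ with $v\ne0$. Put $\one=(1,1,1)$ and $P=\one^\perp$.
The letters $p,p'$ always denote nonzero vectors of $P$, and $p^*$ is any vector completing $p$ to a basis of $P$; thus $p\cdot p=0$ and $p\cdot p^*=1$.
From $I=\one\one+pp^*+p^*p$ we get
\[L_{vv}=v\one\otimes v\one+\gamma_v,\qquad\text{where }\gamma_v=vp\wedge vp^*.\]
Evaluating \eqref{sym} on pairs $(Z,Z)$ gives
\begin{equation}\label{diag}
\sum_{j:\ s_j\cdot v=1}H_j=v\one .
\end{equation}
In particular the $s_j$ span $E$, so $k\ge3$. If $v$ has weight $\le3$, then \eqref{sym} and \eqref{diag} give
\begin{equation}\label{word}
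\gamma_v+\Lambda_v=\sum_{i\le n} A_i(vv)\,\beta_i ,
\end{equation}
where $\Lambda_v$ is $0$, $H_a\wedge H_b$ or $(H_a+H_c)\wedge(H_b+H_c)$ according as the support is $\{a\}$, $\{a,b\}$ or $\{a,b,c\}$.

\subsubsection*{Eight pairs and four fixed terms}

\begin{lemma}\label{eight}
Let $\ell,s\in E$ with $s\ne0$. There is no identity $\Omega_x+(\ell\cdot x)\gamma_s=\sum_i(\lambda_i\cdot x)\beta_i$, valid for all $x$, with at most seven planes $\beta_i$ and any vectors $\lambda_i$.
\end{lemma}
\begin{proof}
Suppose there is one, with all $\lambda_i\neq0$, and call the left side $\Psi_x$. Then
\[\Psi_x(z\one)=(x\times z)\one,\qquad \Psi_x(zp)=\big(x\times z+(\ell\cdot x)(s\cdot z)s\big)p .\]
On the 27-dimensional space of linear maps $\zeta:E\to V$, define the quadratic form
\[q(\zeta)=\Psi_{e_1}(\zeta e_2,\zeta e_3)+\Psi_{e_2}(\zeta e_3,\zeta e_1)+\Psi_{e_3}(\zeta e_1,\zeta e_2).\]
The radical of its polar form consists of the $\zeta$ with $\Psi_x\zeta x'=\Psi_{x'}\zeta x$ for all $x,x'$.
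This condition splits along $V=E\one\oplus Ep\oplus Ep^*$.
For $\zeta x=(Mx)p$ with a matrix $M$, the identity $Mx\times x'+x\times Mx'=(\tr M+M^\top)(x\times x')$ turns it into
\[M^\top=(\tr M)I+sm,\qquad m=\ell\times M^\top s .\]
Taking traces gives $s\cdot m=0$, hence $m=(\tr M)\,\ell\times s$.
So the only nonzero solution is $M_0x=x+(s\cdot x)\,\ell\times s$.
On $E\one$ the same computation applies with $\ell=0$.
The radical therefore has dimension 3, and is spanned by $x\mapsto x\one$ and the maps $x\mapsto(M_0x)p$.
The form $q$ equals 1 on the first of these and 0 on the others.

A plane $\beta_i=B\wedge C$ contributes $\det(\lambda_i,B\circ\zeta,C\circ\zeta)$ to $q$. This is a nondegenerate quadratic form in the four coordinates of $B\circ\zeta$ and $C\circ\zeta$ modulo $\lambda_i$.
So $q$ is pulled back from a nondegenerate space of dimension $\le28$.
A 27-dimensional subspace of that space has a radical of dimension $\le1$.
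Hence all these coordinates vanish at some $\zeta\ne0$.
This $\zeta$ lies in the radical and has $q(\zeta)=0$, so $\zeta x=(M_0x)p$ for some $p$.

Now $\beta_i\zeta x'=(\lambda_i\cdot x')G_i$ with $G_i\in\beta_i$. Put $G_\lambda=\sum_{\lambda_i=\lambda}G_i$ for each of the seven $\lambda\ne0$. Then
\[\sum_{\lambda}(\lambda\cdot x)(\lambda\cdot x')G_\lambda=\Psi_x\zeta x'=\big(x\times x'+(s\cdot x)(s\cdot x')\ell\big)p .\]
We have $\sum_\lambda(\lambda\cdot x)(\lambda\cdot x')\lambda=x\times x'$, and the only relation among the seven matrices $\lambda\lambda$ is that their sum is zero.
So for some $G\in V$,
\[G_s=(s+\ell)p+G,\qquad G_\lambda=\lambda p+G\quad(\lambda\ne s).\]
In particular at most two $G_\lambda$ vanish.

Call $\lambda$ \emph{bad} if it occurs more than once among the $\lambda_i$, or if it occurs once and $G_\lambda=0$.
There are at least as many missing values as repeated ones, and $G_\lambda=0$ at a missing value.
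So at most two values are bad, and if any is bad then $G\in Ep$.
A plane whose $\lambda_i$ is not bad contains a nonzero vector of $Ep+\ang G$, so it vanishes as a form on $\{z\one:G\cdot z\one=0\}$.
If no value is bad, then $\det(x,z,z')=0$ for all $x$ and all $z,z'$ in a subspace of dimension $\ge2$.
Otherwise $\det(x,z,z')=0$ for all $z,z'$ and a nonzero $x$ orthogonal to the bad values.
Both are impossible.
\end{proof}

Taking $\ell=0$ shows that $n\ge8$.

\begin{lemma}\label{three}
$k\ge4$.
\end{lemma}
\begin{proof}
Suppose $k=3$. By \eqref{diag}, $H_j=v_j\one$, where $(v_j)$ is the basis dual to $(s_j)$.
The three fixed terms lie in different orbits, each of size 3 unless the term is $(J,J,J)$ with $J=\one\one$.
Every other orbit has size 6, or has size 2 and contains a term $(D,D,D)$.
So at most two orbits have size 6. Grouped by orbits, \eqref{sym} reads
\begin{equation}\label{orb}
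L_Y=\sum_i b_i(Y)+\sum_j\big(S_j(Y)H_j\otimes H_j+H_j(Y)H_j^\top\wedge S_j\big)+\sum_D D(Y)D\wedge D^\top,
\end{equation}
where an orbit of size 6 gives $b_i(Y)=A(Y)B\wedge C^\top+B(Y)C\wedge A^\top+C(Y)A\wedge B^\top$.

Restrict these forms to the symmetric matrices, with basis
\[K=I+J,\quad J,\quad e=pp,\quad e^*=p^*p^*,\quad f=p\one+\one p,\quad f^*=p^*\one+\one p^* .\]
There $D\wedge D^\top$ vanishes, and $b_i(Y)$ is the contraction of $A\wedge B\wedge C$ with $Y$, of rank $\le2$.
The form $L_K$ pairs $e$ with $e^*$ and $f$ with $f^*$, and is zero on all other basis pairs. Also $S_j(K)=H_j(K)=0$.
So there are two orbits of size 6, and the restrictions of $b_1(K),b_2(K)$ are independent planes with sum $L_K$.

Both planes annihilate $J$. Hence on orbit $i$ the values of $A,B,C$ at $J$ are $\mu_i$ times their values at $K$, for some $\mu_i\in\F_2$, and $b_i(J)=\mu_ib_i(K)$ on all of $V$.
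Each plane has nonzero exterior product with $L_K$, so it is nonzero on exactly one of $(e,e^*)$ and $(f,f^*)$.
Let $b_1(K)$ be the one that vanishes on $(f,f^*)$.
Then the factors of orbit 1 are dependent on the space $\ang{K,f,f^*}$ of alternating matrices, so a nontrivial combination of them is symmetric.
With their transposes they span at most 5 dimensions, and thus $b_1(Y)$ has rank $\le4$ on $V$.

Put $\Sigma=\sum_jS_j(J)H_j\otimes H_j$ and $\kappa=\Sigma(p\one,p^*\one)$.
Evaluating \eqref{orb} for $Y=J$ at $(e,e^*)$ and at $(f,f^*)$ gives $\mu_1=0$ and $\mu_2=1+\kappa$.

Suppose there is an orbit of size 2. Counting terms shows that it is unique and that one fixed term is $(J,J,J)$, say $s_3=v_3=\one$.
Then $s_j\cdot\one=v_j\cdot\one=0$ for $j=1,2$, so $\kappa=0$ and $b_2(I)=0$.
Now \eqref{orb} gives $L_I=b_1(I)+J\otimes J+D(I)D\wedge D^\top$, of rank $\le7$. But $L_I$ has rank 9.

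Otherwise restrict \eqref{orb} to $P\otimes E$, on which $L_J$ and the $H_j^\top$ vanish. We get
\[\mu_2b_2(K)=\Sigma,\qquad b_1(K)+b_2(K)=L_K .\]
Here $\Sigma$ is alternating by \eqref{diag} and factors through $Z\mapsto Z\one\in P$, so it vanishes exactly when $\kappa=0$.
The first equation therefore forces $\mu_2=1$ and $b_2(K)=0$.
The second is then impossible, since $L_K$ has rank 6 on $P\otimes E$.
\end{proof}

\subsubsection*{The structure of eight pairs}
We are left with $n=8$ and $k\le5$.
By Lemma~\ref{eight} all $\beta_i$ and $\lambda_i$ are nonzero, so two $\lambda_i$ agree, say $\lambda_7=\lambda_8=\lambda$.
Let $U=\lambda E$, and let $x_1,x_2,x_3$ be the nonzero vectors orthogonal to $\lambda$.
A plane $\beta_i$ with $\lambda_i\ne\lambda$ has \emph{class} $j$ if $\lambda_i\cdot x_j=0$.
By \eqref{alt}, $\Omega_{x_j}$ is the sum of the planes in the two classes other than $j$.
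Let class $j$ have $n_j$ planes, with span $M_j$, and let
\[R_j=\ang{C^\top x_j:\ C\in M_l,\ l\ne j}\subseteq E .\]

\begin{lemma}\label{six}
The following hold for any numbering of the classes.
\begin{enumerate}[(a)]
\item $n_1+n_2+n_3=6$, $\dim R_j=3-n_j$, and $E=R_1\oplus R_2\oplus R_3$.
\item If vectors $m_i\in\beta_i$, one for each plane of classes 2 and 3, have their sum in $x_1^\perp\otimes E$, then some $Z$ satisfies $\beta_iZ=m_i$ for all these $i$.
\item $V/U$ is the direct sum of the images of $M_1,M_2,M_3$. The planes in one class are independent.
\item If $\lambda c$ lies in a plane of class $j$, then this plane maps $x_jc$ to $\lambda c$, and the other five annihilate $x_jc$.
\end{enumerate}
Call a sum $\Phi$ of some of $\beta_1,\dots,\beta_6$ a \emph{subsum}, and let $\Phi_j$ be its part in class $j$.
\begin{enumerate}[(a)]\setcounter{enumi}{4}
\item $\Phi_j(Z,Z')=0$ whenever $\Phi_jZ,\Phi_jZ'\in U$. The number of planes in $\Phi_j$ is at most the dimension of the projection of $\im\Phi$ to the $j$th summand of $V/U$.
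\item If a subsum $\Phi$ is a plane, then either $\Phi\cap U=0$ and $\Phi$ is one of the six planes, or $\Phi\cap U$ has a single nonzero vector and every plane in the sum contains it.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\pi$ be the summation map to $V$ from the external direct sum of the planes of classes 2 and 3, and let $\pi^*Z=(\beta_iZ)_i$.
Both maps have rank $r=6+\dim R_1$, and $\pi\pi^*=\Omega_{x_1}$. Hence
\[6=r-\dim(\ker\pi\cap\im\pi^*)\ge2r-2(n_2+n_3).\]
So $\dim R_1\le n_2+n_3-3$, with equality only if $\ker\pi\subseteq\im\pi^*$, and likewise for $R_2,R_3$.
As $C$ runs through $M_2+M_3\supseteq x_1^\perp\otimes E$, the vector $C^\top x_2=C^\top x_1+C^\top x_3$ runs through $E$. Thus $E=R_1+R_2+R_3$.
Since $\sum n_j\le6$, all the inequalities are equalities. This gives (a) and (b).

The map $C\mapsto(C^\top x_1,C^\top x_2)$ has kernel $U$, so the image of $M_3$ in $V/U$ has dimension at most $\dim R_1+\dim R_2=n_3$. The same holds for the other classes.
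The three images span $V/U$, so their sum is direct and their dimensions are $n_j$.
For $c\perp R_j$, the planes outside class $j$ annihilate $x_jc$. The sum of class $j$ therefore maps $x_jc$ to $\Omega_{x_l}(x_jc)=\lambda c$, where $l\ne j$.
This gives $n_j$ more dimensions in $M_j$. Hence $\dim M_j=2n_j$ and $M_j\cap U=\lambda R_j^\perp$, and (c) and (d) follow.

In the same way, $\Phi_jZ=\lambda c$ implies $\Phi_j(x_jc)=\lambda c$, and then $\Phi_j(Z,Z')=x_jc\cdot\Phi_jZ'$, which is zero if $\Phi_jZ'\in U$.
So $U\cap\im\Phi_j$ is isotropic for the nondegenerate form that $\Phi_j$ induces on its image, and has at most half the dimension of that image. This proves (e).

In (f), $\Phi\subseteq U$ is impossible by (e).
If $\Phi\cap U=0$, then $\Phi$ is still a plane modulo $U$. Ranks add over the summands in (c), so it lies in one summand. By (e) and (c) it is a single $\beta_i$.
If $\dim(\Phi\cap U)=1$, then by (e) each nonzero $\Phi_j$ is one plane, and this plane meets $U$. By (d) its vector in $U$ lies in $\im\Phi$.
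\end{proof}

\begin{lemma}\label{shape}
Let $\rho\ne0$, let $\Lambda$ be a plane or zero, and suppose that $\Phi=\gamma_\rho+\Lambda$ is a subsum. Number the classes so that $x_1\cdot\rho=0$.
Then $\Lambda$ is a plane, $\rho\one\notin\Lambda$, and one of the following holds.
\begin{enumerate}[(i)]
\item $\Lambda$ contains some $\rho p$.
\item $\rho\ne\lambda$ and $\Lambda=u\wedge(w+\rho p)$, where $u=\lambda c$ with $c\notin\ang\one$. Moreover $u\wedge w$ is a plane of class 1, and $\rho p\wedge(\rho p^*+u)$ is a plane of class 2 or 3.
\end{enumerate}
\end{lemma}
\begin{proof}
Letters (a)--(f) refer to Lemma~\ref{six}. Suppose that a subsum $\Phi$ satisfies $\Phi Z=\rho a$, $\Phi Z'=\rho a'$ and $\Phi(Z,Z')=1$. We claim that
\begin{equation}\label{iso}
\rho\ne\lambda,\qquad\Phi_1Z=\lambda d,\quad\Phi_1Z'=\lambda d',\qquad a\cdot d'+a'\cdot d=1
\end{equation}
for some $d,d'$.
If $\rho=\lambda$, all $\Phi_jZ$ and $\Phi_jZ'$ lie in $U$ by (c), contrary to (e).
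Since $\rho E\subseteq M_2+M_3$, (c) also gives $\Phi_1Z,\Phi_1Z'\in U$, so $\Phi_1(Z,Z')=0$.
By (b) there are $Y,Y'$ on which the planes of $\Phi_2+\Phi_3$ act as they do on $Z,Z'$, and which the other planes of classes 2 and 3 annihilate.
Thus $\Omega_{x_1}Y=\rho a+\lambda d$, $\Omega_{x_1}Y'=\rho a'+\lambda d'$ and $\Omega_{x_1}(Y,Y')=1$.
As $\Omega_{x_1}=L_{\rho\lambda+\lambda\rho}$, the last value equals $a\cdot d'+a'\cdot d$. This proves \eqref{iso}.

Suppose (i) fails, which includes the case $\Lambda=0$.
Choosing $Z,Z'$ in the kernel of $\Lambda$, we can apply \eqref{iso} with $(a,a')=(p,p^*)$.
So $\im\Phi_1$ contains some $u=\lambda c$ with $c\notin\ang\one$.
As in the proof of (e), $u=\Phi(x_1c)=\Lambda(x_1c)$, so $\Lambda=u\wedge C$.
By (e), $\Phi_1$ is a single plane $u\wedge w$.
The subsum $\Phi_2+\Phi_3=\gamma_\rho+u\wedge(C+w)$ has no part in class 1, so by what we just showed it satisfies (i).
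Hence $u\wedge(C+w)=u\wedge\rho p$ for some $p$, and (ii) follows from (f).

In case (ii), $w\notin x_1^\perp\otimes E$ by (c), so $\rho\one\notin\Lambda$.
In case (i), $\rho\one\in\Lambda$ would give $\Phi=\rho p\wedge\rho(p^*+\one)$. Then $\Phi_1=0$ by (e), contrary to \eqref{iso}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
No $v$ has weight 1. Otherwise some $\beta_i$ occurs in \eqref{word}, and $\Omega_x+(\lambda_i\cdot x)\gamma_v$ involves only the other seven planes, contrary to Lemma~\ref{eight}.

The matrix $A_7+A_8$ vanishes on alternating matrices, so $v\mapsto(A_7+A_8)(vv)$ is linear. Take a 2-dimensional subspace of its kernel, and a nonzero $v$ in it of weight $\le3$.
If $\beta_7$ and $\beta_8$ occurred in \eqref{word}, then $\Omega_x+(\lambda\cdot x)\gamma_v$ would involve only $\beta_1,\dots,\beta_6,\Lambda_v$, again contrary to Lemma~\ref{eight}.
So $\gamma_v+\Lambda_v$ is a subsum. In weight 2 we have $\Lambda_v=v\one\wedge H_a$, which Lemma~\ref{shape} excludes.

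The three nonzero vectors of this subspace therefore have weight $\ge3$, and their total weight is even and at most $2k\le10$.
So $k=5$, and they are $\rho$, $\rho'$, $\sigma=\rho+\rho'$ with supports $\{1,2,3\}$, $\{3,4,5\}$, $\{1,2,4,5\}$.
Two further vectors $s$ and $s'=s+\sigma$ have supports avoiding 3. As weight 1 does not occur, we may take these supports to be $\{1,4\}$ and $\{2,5\}$.
The last two vectors have weight 3, so $\sigma$ is the only vector of weight 4 and does not depend on the choice of $\lambda$.
Choose the repeated value $\lambda$ different from $\sigma$ if possible. If this is not possible, then $\lambda_1,\dots,\lambda_6$ are distinct and each $n_j=2$. Thus
\begin{equation}\label{choice}
\lambda=\sigma\quad\Longrightarrow\quad\dim R_1=\dim R_2=\dim R_3=1 .
\end{equation}

Write $\Lambda,\Lambda'$ for $\Lambda_\rho,\Lambda_{\rho'}$, and $\Phi,\Phi'$ for the two subsums.
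By \eqref{diag}, $H_4=H_1+s\one$ and $H_5=H_2+s'\one$.
So each nonzero $a\in\Lambda$ has a \emph{partner} $a+t\one\in\Lambda'$, and $t$ takes the values $s,s',\sigma$ once each.
Let $x_1\cdot\rho=0$; if $\lambda\notin\ang{\rho,\rho'}$, let also $x_2\cdot\rho'=0$.
We apply Lemma~\ref{shape} to $\rho$ and $\rho'$. Letters (a)--(f) again refer to Lemma~\ref{six}.

\emph{Case 1: $\lambda\in\{\rho,\rho'\}$, say $\lambda=\rho'$.}
Then $\Lambda'$ contains some $\lambda p'$, and $\Lambda$ contains a vector $a$ of the form $\rho p$ or $u$.
Its partner $a+t\one$ is not in $U$, so $\Phi'=\lambda p'\wedge(\lambda p'^*+a+t\one)$.
By (f) and (d), some $Z=x_jp'$ has $\Phi'Z=\lambda p'$ and is annihilated by those of the six planes that meet $U$ trivially.
The first property says $a\cdot Z=1$, so $a=\rho p$.
But then $\Phi=\rho p\wedge(\rho p^*+\lambda p'+t'\one)$ is such a plane by (f), and so $a\cdot Z=0$, a contradiction.

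\emph{Case 2: $\lambda\notin\{\rho,\rho'\}$, and (ii) holds for one of them, say $\rho$.}
The plane $\rho p\wedge(\rho p^*+u)$ shows that $P\subseteq R_2$ or $P\subseteq R_3$. So $\lambda\ne\sigma$ by \eqref{choice}.
One of the six planes has the form
\[\beta=\rho'p'\wedge(\rho'p'^*+u'+t\one),\qquad u'\in U .\]
Indeed, under (ii) for $\rho'$ there is one with $t=0$. Under (i) we take $\beta=\Phi'$, with $u'+t\one$ the partner of $u$.
By (d), $\beta$ annihilates $x_1c$. Since $c\notin\ang\one$, this forces $x_1\cdot t=1$, so (i) holds for $\rho'$.
The class of $\beta$ is 1 or 3, and it is not 3 because $p'\notin R_1$.
So $p'\in R_3$, and hence $P\subseteq R_3$.
As $x_2\cdot t=1$ or $x_3\cdot t=1$, the second generator of $\beta$ gives $\one\in R_2$ or $\one\in R_3$. Either way $R_2\subseteq\ang\one$.
On the other hand, the partner of $\rho'p'$ shows that $w\equiv\rho p+\rho'p'+t'\one$ modulo $u$. So $R_2$ contains $w^\top x_2\in p+\ang\one$, a contradiction.

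\emph{Case 3: $\lambda\notin\{\rho,\rho'\}$, and (i) holds for both.}
Taking partners, we find $t\ne t'$ in $\{s,s',\sigma\}$ with
\[\Phi=\rho p\wedge(\rho p^*+\rho'p'+t\one),\qquad\Phi'=\rho'p'\wedge(\rho'p'^*+\rho p+t'\one).\]

Suppose $\lambda\ne\sigma$. By (f), $\Phi$ is a plane of class 2 or 3, and $\Phi'$ is a plane of class 1 or 3. They show that $R_1,R_2\ne0$.
If $\Phi$ has class 3, then $\dim R_2\ge2$, while $\Phi'$ gives $R_3\ne0$ or $\dim R_1\ge2$; this contradicts (a).
So $\Phi$ has class 2, and by symmetry $\Phi'$ has class 1.
Then $R_3$ contains $p$, $p'$ and a vector of $p^*+p'+\ang\one$. Hence $\dim R_3\ge2$, which again contradicts (a).

Suppose $\lambda=\sigma$. By symmetry assume $t\ne\sigma$, so that $x_1\cdot t=1$.
By (f), $\Phi$ is a plane of class 2 or 3, and \eqref{choice} forces $p'\ne p$.
We claim that $\Phi'$ is a sum of planes of classes 2 and 3 other than $\Phi$.
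If $t'\ne\sigma$, it is one such plane by (f), since $\rho'p'\notin\Phi$.
If $t'=\sigma$, then $\Phi'=\rho'p'\wedge\lambda(p+\one)$, and the claim follows from (e) and (f).
By (b) there is now a $Z$ with $\Omega_{x_1}Z=\rho p$ and $\Phi'Z=0$.
Since $\Omega_{x_1}=L_{\rho\rho'+\rho'\rho}$, the first equation gives $\rho'p'\cdot Z=p\cdot p'=1$. This contradicts the second.
\end{proof}

\subsection{Cyclic + involute-sandwich symmetry}\label{sec:sand}
The notation of Section~\ref{sec:tp} is no longer in force.
Suppose that a $\ang{\cyc,\phi_{F,F,F}}$-symmetric decomposition has rank $\le21$.
All transvections are conjugate. After a change of basis we may therefore take $F=I+e_{13}$, and let the involution act on linear forms by composition with $\phi(X)=FXF$.
Write $[A,B,C]=ABC+BCA+CAB$ and $D^3=DDD$.

\begin{definition}
Each orbit has size 6, or has size 2 and contains a term $(D,D,D)$, or consists of terms fixed by $\phi$.
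Choose one term from each orbit of the first two kinds, and put
\[\Theta=\sum_{i\le a}O_i+\sum_DD^3,\qquad O_i=[A_i,B_i,C_i],\qquad a\le3 .\]
Thus $\tr(XYZ)$ is the sum of $\Theta(X,Y,Z)$, $\Theta(\phi X,\phi Y,\phi Z)$ and the fixed terms.
We call the $D^3$ \emph{cubes}. A matrix \emph{kills} $O_i$ if $A_i,B_i,C_i$ all vanish on it.
\end{definition}

The matrices fixed by $\phi$ form a space $\cZ$ with coordinates $u,t,x,y,z$ as below.
Put $W=\{t=0\}$ and $N=\{u=t=0\}$.
\[\cZ=\left\{\M{u&x&z\\0&t&y\\0&0&u}\right\},\qquad
\hat X=\M{0&0&0\\y&0&0\\u&x&u+z}\quad\text{for }X\in W.\]
One checks that $\hat X+\phi\hat X=X$, so the factors of the fixed terms vanish on $W$.
For $P\in\cZ$ and $X,Y\in W$ it follows that $\Theta(P,X,Y)=\tr(PX\hat Y)$.
Write $\Theta(P)$ and $O_i(P)$ for the bilinear forms \emph{on $W$} obtained by fixing the first argument. Multiplying out gives
\begin{equation}\label{E1}
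\Theta(P)=u(P)(uu+uz+zu+xy)+t(P)\,yx+x(P)\,yu+y(P)\,ux+z(P)\,uu .
\end{equation}
In particular $\Theta(e_{13})=uu$, the forms $\Theta(I)$ and $\Theta(F)$ have rank 4, and $\Theta(F)$ is alternating.
If also $P\in W$, expanding $\tr(P\,\hat X\,\phi\hat Y)$ gives
\begin{equation}\label{E2}
\Theta(P,\hat X,Y)+\Theta(P,X,\hat Y)=
\begin{cases}x(X)y(Y)+z(X)u(Y)&\text{if }P=e_{13},\\ y(X)u(Y)&\text{if }P=e_{12}.\end{cases}
\end{equation}
These identities hold for every decomposition with our symmetry.
So we are free to conjugate the decomposition by an upper unitriangular matrix. We may also reflect it in the antidiagonal, which exchanges $x$ with $y$ and reverses the order of the factors.

Antisymmetrizing \eqref{E1} removes the cubes and gives $\sum_iA_i\wedge B_i\wedge C_i=(u+t)\wedge x\wedge y$ on $\cZ$. (An alternating 3-form is determined by its values with two arguments in the hyperplane $W$.)
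Under $\bigwedge^3\cZ^*\cong\bigwedge^2\cZ$ this becomes
\begin{equation}\label{plucker}
\ell_1+\dots+\ell_a=\ell_0,\qquad\ell_0=\{0,I,F,e_{13}\}.
\end{equation}
Here $\ell_i$ is the plane of matrices in $\cZ$ that kill $O_i$ if its factors are independent on $\cZ$. Otherwise $\ell_i=0$, and we call $O_i$ \emph{degenerate}.
Recall that the sum of two distinct planes is a plane exactly when they share a nonzero vector, and then the sum contains that vector too.

\subsubsection*{At most two orbits of size 6}

\begin{lemma}\label{degen}
Suppose that $e_{13}$ kills every $O_i$, except possibly a single degenerate one. Then the exception exists, and the matrices of $W$ that kill it form a complement $N'$ of $\ang{e_{13}}$ in $N$. Moreover, two of the forms $D$ have the same nonzero restriction to $N'$.
\end{lemma}
\begin{proof}
For $X\in W$ we have $\Theta(e_{13},X,X+e_{13})=u(X)$, and cubes contribute nothing to this value.
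On $W$, a degenerate $O_i$ is zero, or is $[A,B,A+B]=A^3+B^3+(A+B)^3$, or is $[A,A,B]$.
So the last kind occurs, and its contribution gives $B(e_{13})A+A(e_{13})B=u$. This proves the first claim.

On $N'$ we have $\sum D(e_{13})DD=0$, and the squares of the three nonzero linear forms on $N'$ are independent.
If the second claim fails, every $D$ with $D(e_{13})=1$ therefore vanishes on $N'$.
Take $X=Y\in N'$ with $x(X)=y(X)=1$. Then \eqref{E2} for $P=e_{13}$ reads $0=1$.
\end{proof}

\begin{lemma}\label{two}
$a=3$.
\end{lemma}
\begin{proof}
Equation \eqref{plucker} and Lemma~\ref{degen} exclude $a\le1$. Let $a=2$, so that $\Theta$ has at most four cubes.

Suppose $\ell_2=0$, so $\ell_1=\ell_0$. On the plane $N'$ of Lemma~\ref{degen},
\[\textstyle\sum D(I)DD=\Theta(I)=xx+yy+(x+y)(x+y).\]
So the $D$ restrict to $x$, $y$ and $x+y$, and by that lemma one of these occurs twice.
Since $\Theta$ vanishes on $N'$, the polynomial $A_1B_1C_1$ is there a sum of two distinct nonzero cubes. But such a sum has an irreducible quadratic factor.

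So $\ell_1,\ell_2\ne0$, and some nonzero $c\in\ell_0$ kills both $O_i$.
By Lemma~\ref{degen}, $c\ne e_{13}$.
Thus $\Theta(c)$ is a sum of four independent squares. It is not alternating, so $c=I$.
The form $\tr(XY)$ has rank 9. Hence the whole decomposition consists of four cyclic sums $[A,B,C]$, all killed by $I$, and nine terms $D^3$ with $\tr(XY)=\sum D(X)D(Y)$.
Use these nine forms as orthonormal coordinates on $V$; \emph{weight} will mean the number of nonzero coordinates. The map $\phi$ fixes one coordinate and swaps the others in pairs.

Number the cyclic sums so that $\phi$ acts as $(12)(34)$. Let $K_{ij}\ni I$ be the space of matrices killing sums $i$ and $j$; it has dimension $\ge3$.
If $X$ kills three sums, then $\tr(X(YZ+ZY))$ has rank $\le2$ in $(Y,Z)$, so $X$ is scalar. Thus distinct $K_{ij}$ meet in $\ang I$.
Let $K$ be $K_{13}$ or $K_{14}$. For $X\in K$ and $Y\in\phi K$,
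\begin{equation}\label{schur}
\textstyle\tr(XYZ)=\sum D(X)D(Y)D(Z)=\tr(YXZ).
\end{equation}
So every nonscalar $X\in K$ has a centralizer of dimension $\ge4$, and is a scalar plus a matrix of rank one.

A 3-dimensional subspace of $K$ containing $I$ thus contains three matrices of rank one with sum $I$ or $0$.
Up to conjugation and transposition it is $\ang{e_{11},e_{22},e_{33}}$, $\ang{I,e_{12},e_{13}}$ or $\ang{I,e_{11},e_{12}}$.
The first two are their own centralizers. Hence, up to conjugation and transposition,
\[K=\ang{I,e_{11},e_{12}},\qquad\phi K=\ang{I,e_{33},e_{32}}.\]
By \eqref{schur}, $\ang{e_{11},e_{12}}$ and its image $\ang{e_{33},e_{32}}$ use disjoint sets of coordinates, so each uses at most four.
The idempotents $e_{11}$ and $e_{11}+e_{12}$ have odd weights and odd overlap. So their weights are 1 and 3 in some order, and their sum has weight 2.

After a reflection if necessary, choose the basis so that $K_{13}$ is as displayed, $e_{11}$ has weight 1, and $\phi e_{11}=e_{33}$. Then $F$ is the permutation matrix of $(13)$.
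Let $G=v\xi^\top$ be the idempotent of weight 1 in $K_{14}$.
It is orthogonal to $e_{11}$ and $e_{33}$, and the product $G\,\phi(G)$ is zero. That is,
\[\xi\cdot v=1,\qquad v_1\xi_1=v_3\xi_3=0,\qquad\xi\cdot Fv=0 .\]
Replacing $K_{14}$ by $\phi K_{14}$ if necessary, we get $G=(e_2+e_3)(e_1+e_2)^\top$.
The idempotent of weight 3 in the same space is $e_{23}+e_{33}$ or, in the transposed case, $e_{11}+e_{12}$. The latter is impossible because it lies in $K_{13}$.
As $e_{12}$ has weight 2 and $\tr(e_{12}G)=1$, the matrix $G+e_{12}$ has weight 1.
But then $e_{23}+e_{33}$ has trace product 1 with four matrices of weight 1, namely $e_{33}$, $G$, $G+e_{12}$ and $\phi G+e_{32}$. This is a contradiction.
\end{proof}

\subsubsection*{Three orbits of size 6}
Now $\Theta=O_1+O_2+O_3+D^3$, where possibly $D=0$.
For independent $A,B,C$ and a matrix $P$ that does not kill them, the form $b=[A,B,C](P)$ is given, up to rotating the factors, by this table:
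\begin{equation}\label{table}
\begin{array}{c|c|c|c}
(A(P),B(P),C(P))&b&\text{rank of }b&b(P,\cdot)\\\hline
(1,0,0)&BC&1&0\\
(1,0,1)&BC+AB&2&B\\
(1,1,1)&BC+CA+AB&3&A+B+C
\end{array}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
\emph{Step 1: no $\ell_i$ is $\ell_0$ or $0$.}
Suppose $\ell_1=\ell_0$, so $\ell_2=\ell_3$.
If $X\in W$ kills $O_2$ and $O_3$, then $\Theta(F)(X,\cdot)=D(F)D(X)D$. This form vanishes at $X$, so it is zero, and $X=0$.
Hence $O_2$ and $O_3$ are degenerate, and their factors span complementary planes of $W^*$.
No factor vanishes on $W$: it would then vanish on $\cZ$, leaving $\Theta(F)$ with rank $\le3$.
So on $W$ each of the two is $[A,A,B]$ or $[A,B,A+B]$.
By Lemma~\ref{degen}, $e_{13}$ kills neither.
Each $O_i(e_{13})$ then has rank 2, or equals $AA$ with $A(e_{13})=0$.
Comparing ranks in $O_2(e_{13})+O_3(e_{13})=uu+D(e_{13})DD$ shows that both are of the latter kind and that $D(e_{13})=1$.
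Evaluating at $(e_{13},e_{13})$ gives $0=1$.

Suppose $\ell_1=0$. Then $\ell_2,\ell_3\neq0$, and some nonzero $c\in\ell_0$ kills $O_2$ and $O_3$.
So $\Theta(c)$ has rank $\le3$ and $c=e_{13}$, contrary to Lemma~\ref{degen}.

\emph{Step 2: the position of the planes.}
Some $\ell_i$ meets $\ell_0$. Indeed, if $\ell_1$ does not, then \eqref{plucker} puts all four planes in the 4-dimensional space $\ell_0\oplus\ell_1$. The three products $\ell_0\wedge\ell_i\in\F_2$ sum to zero, so one of them vanishes.

Say $\ell_0\cap\ell_1=\ang c$ and $\ell_0=\ang{c,c'}$. Then $\ell_2+\ell_3=\ell_0+\ell_1$ is a plane, so $\ell_2\cap\ell_3=\ang Y$ with $Y$ in this plane.
Here $Y\ne c$, since otherwise $c$ kills every $O_i$, contrary to Lemma~\ref{degen} or to the rank of $\Theta(c)$. Thus
\[\ell_1=\ang{c,Y+c'},\qquad\ell_2=\ang{Y,X},\qquad\ell_3=\ang{Y,X+c}\]
for some $X$. For $P\in\ell_1$ we get
\begin{equation}\label{kill}
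\Theta(P,Y,\cdot)=\Theta(Y,P,\cdot)=D(P)D(Y)D .
\end{equation}
If the right side vanishes at $P$ or at $Y$, it is zero.

Suppose $u(Y)=t(Y)$. We can choose $P$ so that $\{P,Y\}=\{g,h\}$ with $u(g)=t(g)=1$ and $0\ne h\in N$.
By \eqref{E1}, $\Theta(g)(h,\cdot)$ is nonzero and vanishes at $h$, contrary to \eqref{kill}.
Suppose $u(Y)=1$ and $t(Y)=0$. Then $\Theta(e_{13},Y,Y+e_{13})=1$. But $\ell_1$ contains $e_{13}$ or $Y+e_{13}$, so no $O_i$ contributes to this value, and neither does the cube.

So $u(Y)=0$ and $t(Y)=1$. After conjugating, $Y=e_{22}+\zeta e_{13}$ with $\zeta\in\F_2$.
Then $O_1$ is killed by some $Q\in W$ with $u(Q)=1$ and $x(Q)=y(Q)=0$.
Take $X\in W$, and put $\bar c=c+t(c)Y$.
The factors of $O_2$ are independent on $W$ with common kernel $\ang X$, and those of $O_3$ with common kernel $\ang{X+\bar c}$.

\emph{Step 3: a normal form.}
We show that one may assume $X=e_{12}$, and that the factors restricted to $W$ satisfy one of
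\begin{enumerate}[(A)]
\item $e_{13}$ kills $O_1$, \ $O_3=[w,\,y,\,u+\epsilon y]$, \ and $D(e_{13})D(X)=0$;
\item $O_1=[w,y,x]$, \ $O_3=[w+\epsilon y,\,y,\,u+x+\epsilon y]$, \ and $D(X)=0$.
\end{enumerate}
Here $\epsilon\in\F_2$ and $w(e_{13})=w(X)=1$.

Suppose $c=e_{13}$. Exchanging $O_2$ and $O_3$ if necessary, assume $D(e_{13})D(X)=0$.
Then $O_3(e_{13})(e_{13},\cdot)=\Theta(e_{13})(X,\cdot)=u(X)u$.
The left side vanishes at $X+e_{13}$, so $u(X)=0$.
By \eqref{table}, $O_3=[w,B,C]$ where $B$ and $C$ vanish at $e_{13}$ and $X$.
Now \eqref{E2} at $(e_{13},X,X)$ gives $x(X)y(X)=0$.
After reflecting and conjugating, $X=e_{12}$, and still $u(Q)=1$. So $\ang{B,C}=\ang{u,y}$.
Finally $y=\Theta(X)(\cdot,Q)=C(Q)B+D(X)D(Q)D$. Evaluating at $X$ shows that the last summand is zero. Hence $B=y$, which gives (A).

Suppose $c\in\{I,F\}$. Then $Y+e_{13}$ kills $O_1$, the factors of $O_1$ are independent on $W$ with kernel $\ang Q$, and $\bar c=Q+e_{13}$.
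Exchanging $O_2$ and $O_3$ if necessary, assume $X\in N$.

Consider $f(P)=\Theta(P,P,P)$ as a function on $W$. By \eqref{E1}, it equals 1 at the four points with $u=1$ and $z=xy$. These points form a basis of $W$ with sum $e_{13}$.
Also $f+D$ is the sum of the indicator functions of three pairs of points, one for each $O_i$, with differences $Q$, $X$ and $X+\bar c$.
A nonzero $D$ equals 1 at eight points, which must therefore include at least three of the four.
So either $D\in\{0,u\}$ on $W$, or $D$ equals 1 at exactly three of them.
In the latter case $D(e_{13})=1$, and $f+D$ equals 1 at six points, exactly two of which have $u=1$.
The pairs are then disjoint, and the first and third each use one of those two points. So the second pair lies in $N$, where $f=0$, and $D=1$ at both of its points.
In every case $D(X)=0$.

Since $Y$ kills $O_2$ and $O_3$,
\[O_1(e_{13})=O_1(Y)=yx+\zeta uu+D(Y)DD ,\]
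and $Q$ lies in the kernel of this form.
If $D(Y)D(e_{13})=1$, we are in the last row of \eqref{table} with $D=A_1+B_1+C_1$. Then $D(Q)=0$, so $\zeta=0$ and the rank is at most 2, a contradiction.
So $D(Y)DD\in\{0,uu\}$, and evaluating at $Q$ gives $O_1(e_{13})=yx$. By \eqref{table}, $O_1=[w,y,x]$ with $w(e_{13})=1$. Therefore
\[O_3(X)=\Theta(X)+O_1(X)=x(X)(yu+wy)+y(X)(ux+xw)+z(X)\,uu+w(X)\,yx .\]
This form vanishes when its first argument is $X+\bar c$. As $u(\bar c)=w(\bar c)=1$, that means
\[x(X)y(X)\,(u+w)+(1+w(X))\big(x(X)y+y(X)x\big)+z(X)u=0 .\]
The forms $u,w,x,y$ are independent, so $X\in\{e_{12},e_{23}\}$ and $w(X)=1$. After reflecting, $X=e_{12}$.
Then $O_3(X)=y(u+x)+wy$, and the second row of \eqref{table} gives (B).

\emph{Step 4: the normal form violates \eqref{E2}.}
Let $\Theta'=O_2+D(e_{13})D^3$. All its factors vanish at $X$, and in both (A) and (B)
\[b:=\Theta'(e_{13})=uu+y(u+\epsilon y).\]
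Define linear forms on $W$ by $f_1=\Theta'(e_{13},\hat X,\cdot)$ and $f_2=\Theta'(e_{13},\cdot,\hat X)$.
Let $\alpha_i$ be the value at $\hat X$ of the middle factor of $O_i$.

At $(e_{13},X,\cdot)$, equation \eqref{E2} gives $y=f_1+\alpha_3(u+\epsilon y)$ in case (A).
In case (B) it gives $y=f_1+\alpha_1x+\alpha_3(u+x+\epsilon y)$, and evaluating at $X$ shows $\alpha_1=\alpha_3$.
At $(e_{13},\cdot,X)$, it gives $f_2\in\ang y$ in case (A).
At $(e_{13}+e_{12},\cdot,X)$, it gives $f_2=\alpha_1w+\alpha_3(w+\epsilon y)$ in case (B). So in both cases
\begin{equation}\label{last}
f_1\in y+\ang{u+\epsilon y},\qquad f_2\in\ang y .
\end{equation}

Choose $\xi\in W$ at which $A_2,B_2,C_2$ take the same values as at $\hat X$.
If $D(e_{13})=1$, then $b(e_{13},\cdot)=0$ puts $O_2$ in the last row of \eqref{table}, with $D=A_2+B_2+C_2$ on $W$. In that case $f_2(e_{13})=0$ says that $D(\xi)=D(\hat X)$ as well.
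Hence $f_1=b(\xi,\cdot)$ and $f_2=b(\cdot,\xi)$.
Now $f_2\in\ang y$ forces $u(\xi)=0$, and so $f_1=y(\xi)(u+\epsilon y)$. This contradicts \eqref{last}.
\end{proof}

\section{Conclusion}
All three exclusions of \cite{yang} can be proved by hand, with no solver, certificate or table of rank bounds.
The proofs of parts (b) and (c) rely on the involution and on the field $\F_2$.
They do not reach rank 21 for $\ang\cyc$ alone. As far as we know, that case is still available only through the computations of \cite{rr,tomar}, and it is a natural next target for a direct argument.

\begin{thebibliography}{99}
\bibitem{abowan} H.~Abo and J.~Wan. On Waring's problem for systems of skew-symmetric forms. \emph{Linear Algebra Appl.} 439, 2013.
\bibitem{ballard} G.~Ballard, C.~Ikenmeyer, J.~M.~Landsberg and N.~Ryder. The geometry of rank decompositions of matrix multiplication II: $3\times3$ matrices. arXiv:1801.00843.
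\bibitem{blaser} M.~Bl\"aser. On the complexity of the multiplication of matrices of small formats. \emph{J. Complexity} 19, 2003.
\bibitem{burichenko} V.~P.~Burichenko. Non-existence of a short algorithm for multiplication of $3\times3$ matrices with group $S_4\times S_3$, I and II. arXiv:2211.03404 and arXiv:2211.04032.
\bibitem{degroote} H.~F.~de~Groote. On varieties of optimal algorithms for the computation of bilinear mappings I. \emph{Theoret. Comput. Sci.} 7, 1978.
\bibitem{laderman} J.~D.~Laderman. A noncommutative algorithm for multiplying $3\times3$ matrices using 23 multiplications. \emph{Bull. Amer. Math. Soc.} 82, 1976.
\bibitem{lo} J.~M.~Landsberg and G.~Ottaviani. New lower bounds for the border rank of matrix multiplication. \emph{Theory Comput.} 11, 2015.
\bibitem{pan} V.~Ya.~Pan. Methods of computing values of polynomials. \emph{Russian Math. Surveys} 21, 1966.
\bibitem{rr} I.~Rudich and L.-M.~Rousseau. Lower bound of 22 for $3\times3$ matrix multiplication over the integers. arXiv:2610.01639.
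\bibitem{strassen} V.~Strassen. Gaussian elimination is not optimal. \emph{Numer. Math.} 13, 1969.
\bibitem{strassen83} V.~Strassen. Rank and optimal computation of generic tensors. \emph{Linear Algebra Appl.} 52/53, 1983.
\bibitem{tomar} T.~S.~Tomar. The rank of $3\times3$ matrix multiplication over $\F_2$ is 23. arXiv:2610.11823.
\bibitem{wang20} C.~Wang. Automated lower bounds for bilinear complexity over finite fields. arXiv:2603.07280.
\bibitem{wang21} C.~Wang. A lower bound of 21 for $3\times3$ matrix multiplication over $\F_2$. arXiv:2609.06725.
\bibitem{yang} J.~Yang. Ruling out low-rank matrix multiplication tensor decompositions with symmetries via SAT. arXiv:2402.01011.
\bibitem{structural} S.~Yang et al. A structural proof of the lower bound 21 for $3\times3$ matrix multiplication over $\F_2$. arXiv:2609.18722.
\end{thebibliography}

\end{document}
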